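# Irreversible extinction opens a spectral gap in a minimal ecosystem with independent Gaussian interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what remains of a large linear ecosystem when extinct species cannot return. The community matrix has independent centered Gaussian entries, and the initial species composition is uniformly random. We prove that, as the species pool grows, the fraction of species that survive forever converges to a constant $\gamma_*$ strictly between $0$ and $1/2$. The matrix of the survivors obeys the circular law with radius $\gamma_*^{1/2}$. However, selection creates a real outlier, with a positive eigenvector, that converges to a constant $\sigma_*\in(\gamma_*^{1/2},2^{-1/2})$ and determines the growth rate. The composition relaxes at a rate bounded below independently of the system size, and typical initial conditions lead to exponentially many different final communities. Both constants are characterized by a self-consistent persistence problem for a Gaussian process.

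## I. Introduction

Since the work of May [1], the fate of a large ecosystem has commonly been read off from the spectrum of a random community matrix. Once species go extinct, the relevant matrix is a submatrix chosen by the dynamics, and it need not resemble one chosen at random. Most of what is known about this selection concerns Lotka–Volterra systems with a unique stable equilibrium. There, Serván et al. [2] found that about half of the species survive under symmetric assumptions, and Akjouj et al. [3] derived the abundance distribution rigorously. Using generating functionals, Baron et al. [4] showed that selection preserves the elliptic shape of the bulk spectrum, but moves the outlier associated with a nonzero mean interaction. The effect of extinctions on a noisy Lotka–Volterra model has recently been studied by similar methods [5].

In the minimally nonlinear model [6], populations evolve linearly, go extinct in finite time and may later be revived. Thomsen, Dubbeldam and Hanel [7] argue that revival keeps the diversity above $1/2$, and they estimate the growth rate by the edge of the bulk spectrum. For comparison they also switch revival off, and observe numerically that the diversity then falls below $1/2$. This raises the question of where the collapse ends. Generically it can stop only at a submatrix with a positive leading eigenvector, and a prescribed set of $k$ species has this property with probability at most $2^{1-k}$. It is therefore not clear that a positive fraction of the pool survives.

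In this work we answer the question for uncorrelated Gaussian interactions. A positive fraction survives, because the extinctions themselves pull an eigenvalue out of the bulk. To our knowledge, neither the positive limit nor this outlier has been established before. The result concerns the true final state, so time tends to infinity before the number of species does.

The proof has three parts. We first derive a dynamical mean-field limit in the sense of [8]. Standard rigorous derivations rely on noise [9] or on Lipschitz dynamics [10], and we have neither. We instead combine Bolthausen's conditioning technique [11] with a sum over all possible extinction schedules. Next, we determine the long-time behavior of the limit by Gaussian inequalities and an argument of Krein–Rutman type [12]. Finally, a bound on the growth of areas, in the spirit of [13], controls the finite system for all later times.

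## II. The model without revival

Let $K$ be a $d\times d$ matrix with independent $N(0,d^{-1})$ entries and rows $\mathbf k_i^\top$. This is the case $\xi=0$ of [7]. The populations obey
$$
\frac{dx_i}{dt}=\begin{cases}\alpha\,\mathbf k_i^\top\mathbf x-\beta x_i&\text{while }x_i>0,\\ 0&\text{once }x_i=0.\end{cases}\tag{1}
$$
Multiplying by $e^{\beta t}$ and rescaling time, we set $\alpha=1$ and $\beta=0$. On $\mathbb R^d$ we use the normalized inner product $\langle\mathbf u,\mathbf v\rangle=d^{-1}\sum_i u_iv_i$ and its norm. The $x_i(0)$ are absolute values of independent standard normal variables, independent of $K$. The composition $\mathbf y=\mathbf x/\|\mathbf x\|$ therefore starts uniformly on the positive part of the sphere.

There are at most $d$ extinction events. Let $I_N$ be the set of species alive after the last one, and put $\gamma_N=|I_N|/d$ and $K_N=(k_{ij})_{i,j\in I_N}$. Let $\sigma_1^N$ be the largest real part of an eigenvalue of $K_N$.

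**Theorem.** *There are constants $\kappa,\gamma_*,\sigma_*>0$ with*
$$
\gamma_*<\sigma_*^2<1/2\tag{2}
$$
*such that the following hold for this model as $d\to\infty$.*

1. *In probability, $\gamma_N\to\gamma_*$, $\sigma_1^N\to\sigma_*$, and the empirical spectral distribution of $K_N$ converges to the uniform law on the disc $|z|\le\gamma_*^{1/2}$.*
2. *With probability tending to one, $\sigma_1^N$ is a simple eigenvalue with a positive eigenvector, and all other eigenvalues have real part at most $\sigma_1^N-\kappa$.*
3. *Let $\mathbf p_N$ be this eigenvector, extended by zeros and normalized. For every $\varepsilon>0$ there is $R$ such that, for large $d$ and with probability at least $1-\varepsilon$, we have $\|\mathbf y(t)-\mathbf p_N\|\le Re^{-\kappa t}$ for all $t\ge0$.*
4. *If $\mathcal F$ is a family of at most $e^{\kappa d}$ sets of species, chosen as a function of $K$, then $\mathbb P(I_N\in\mathcal F)\to0$.*

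In the original parameters, the ecosystem thus sustains itself with high probability if $\beta/\alpha<\sigma_*$, and dies out if $\beta/\alpha>\sigma_*$. In the range $\gamma_*^{1/2}<\beta/\alpha<\sigma_*$, May's criterion applied to the number of survivors predicts the wrong outcome.

It is convenient to follow each species beyond its extinction. Define
$$
\mathbf X(t)=\int_0^t\mathbf x(s)\,ds,\qquad \mathbf B(t)=\mathbf x(0)+K\mathbf X(t),
$$
and let $D(t)$ be the coordinate projection onto the species alive at time $t$. Species $i$ dies at the first zero of $\mathbf B_i$, and $\mathbf x=D\mathbf B$. Both $\mathbf B$ and $\dot{\mathbf B}=K\mathbf x$ are continuous, and they solve the same linear equation:
$$
\dot{\mathbf B}=KD(t)\mathbf B,\qquad \ddot{\mathbf B}=KD(t)\dot{\mathbf B}.\tag{3}
$$
We work throughout on the event $\{\|K\|\le3,\ \|\mathbf x(0)\|\le2\}$, whose probability tends to one. The letters $c,C$ denote positive constants that may change from line to line.

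## III. The effective process

Let $B_0$ be standard normal, and let $G$ be an independent, centered, continuous Gaussian process with $G_0=0$. Put
$$
B_t=B_0+G_t,\quad A_t=\{B_s>0\text{ for all }s\le t\},\quad x_t=B_t1_{A_t},\quad X_t=\int_0^tx_s\,ds .
$$
The self-consistency condition is
$$
\mathbb E(G_tG_s)=2\,\mathbb E(X_tX_s).\tag{4}
$$
The factor $2$ accounts for conditioning on $B_0>0$. Appendix B shows that (4) has at most one solution in law on each interval $[0,T]$.

To connect (4) with the model, we compare the actual species with a test species that has no effect on the others. For $\mathbf v\in\mathbb R^d$, let $\mu_{\mathbf v}$ be the empirical law of the pairs $(\mathbf B_i(\cdot),(K\mathbf v)_i)$ in $C[0,T]\times\mathbb R$. Let $\nu_{\mathbf v}$ be the law of
$$
\big(x'+\mathbf k'^\top\mathbf X(\cdot),\ \mathbf k'^\top\mathbf v\big),
$$
where $\mathbf X$ and $\mathbf v$ are held fixed and $(x',\mathbf k')$ is a fresh copy of $(x_1(0),\mathbf k_1)$. We call $\phi$ a *test function* if $|\phi(w)-\phi(w')|\le(1+|w|+|w'|)|w-w'|$, with the supremum norm on paths. Countably many test functions determine convergence in the Wasserstein distance $W_2$.

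**Lemma 1.** *For all $T,n\in\mathbb N$ one can construct a random subspace $V\subset\mathbb R^d$, with orthogonal projection $P$, and a random matrix $\tilde K$ equal to $K$ on $V^\perp$, with the following property. Given $\varepsilon>0$ and $j\ge0$, there is $\theta=\theta(\varepsilon,j)>0$ such that for every $T$, every test function $\phi$ and all sufficiently large $n$, the following hold with probability tending to one as $d\to\infty$. Here $D=D(T)$.*

*(a) $\|\mathbf X(t)-P\mathbf X(t)\|\le\varepsilon$ for all $t\le T$.*

*(b) $|\mu_{\mathbf v}(\phi)-\nu_{\mathbf v}(\phi)|\le\varepsilon$ for all $\mathbf v\in V$ with $\|\mathbf v\|\le1$.*

*(c) $\|\tilde K\|\le3$ and $\|(D\tilde KD)^j\|\le(j+1)(\operatorname{tr}D/d)^{j/2}+\varepsilon$.*

*(d) $\|\Pi\tilde K(D\tilde K)^j\Pi\|\le\varepsilon$ whenever $\Pi$ is the orthogonal projection onto $V+DV+DKV+\mathbb R^J$ for a set $J$ of at most $\theta d$ species.*

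The proof is in Appendix A. Part (b) with $\mathbf v=0$ already gives the mean-field limit.

**Proposition 2.** *Equation (4) has a unique solution in law. For every $T$, the empirical law of the paths $\mathbf B_i$ on $[0,T]$ converges in $W_2$, in probability, to the law of $|B_0|+G$.*

*Proof.* Pass to a subsequence along which $\mu_0(\phi)-\nu_0(\phi)\to0$ almost surely for a determining family of test functions, and fix an outcome. The curves $\mathbf X$ are uniformly Lipschitz on $[0,T]$, so the laws $\nu_0$ are precompact in $W_2$. Any limit is the law of $|B_0|+G$ for a Gaussian process $G$ with covariance $\lim\langle\mathbf X(t),\mathbf X(s)\rangle$. It is also the limit of $\mu_0$.

The minimum of $|B_0|+G$ over a compact interval has no atoms. Hence $1_{A_t}$, $x_t$ and $X_t$ are almost surely continuous functionals of the path. They have at most linear growth, so $\langle\mathbf X(t),\mathbf X(s)\rangle\to2\mathbb E(X_tX_s)$. Every limit therefore solves (4), and uniqueness completes the proof. ∎

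## IV. Angular dynamics: The extinction sequence

We now study the solution of (4) at large times. Set
$$
A=A_\infty=\bigcap_tA_t,\qquad \gamma_*=2\,\mathbb P(A).
$$
In this section, inner products and norms are those of $L^2(\mathbb P)$.

### A. An order structure

Let $\mathcal H$, $\mathcal H_0$ and $\mathcal X$ be the closed linear spans of the $B_t$, the $G_t$ and the $X_t$, respectively. By (4), there is a linear map $U:L^2\to\mathcal H_0$ with $UX_t=G_t$ that vanishes on $\mathcal X^\perp$. It satisfies $\|Uf\|^2\le2\|f\|^2$, with equality on $\mathcal X$. Define operators on $\mathcal H$ by $M_th=U(h1_{A_t})$, and put $M=M_\infty$. Then
$$
\langle M_th,B_s\rangle=2\,\mathbb E(h1_{A_t}X_s).\tag{5}
$$
Since $\mathbb Eh^4=3\|h\|^4$, we have
$$
\|M_t\|\le C\,\mathbb P(A_t)^{1/4},\qquad \|M_t-M\|\le C\,\mathbb P(A_t\setminus A)^{1/4}\to0 .\tag{6}
$$
The mean-square derivative of $B_t$ is $\eta_t=Ux_t$. Because $x_t=x_0+\int_0^t\eta_s1_{A_s}ds$, we obtain the analogue of (3):
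$$
\dot B_t=M_tB_t,\qquad\dot\eta_t=M_t\eta_t .
$$

We use three facts about Gaussian variables. The last two extend from finitely many times to intervals because the minimum of $B$ over a compact interval has no atoms.

- *Regression.* Let $h\in\mathcal H$ be a unit vector. Let $F\ge0$ be an increasing function of elements of $\mathcal H$ that are nonnegatively correlated with $h$. Then $\mathbb E(F\mid h=a)$ is nondecreasing in $a$, so $\mathbb E(hF)\ge0$. If also $F=0$ on $\{h<0\}$, then $\mathbb E(hF)\ge\sqrt{2/\pi}\,\mathbb EF$.
- *Brascamp–Lieb* [14]. Conditioning on a convex event does not increase the variance of any $h\in\mathcal H$.
- *Pitt* [15]. Increasing events of a Gaussian vector with nonnegative covariances are positively correlated.

Let $\mathcal C$ be the closed convex cone generated by the $B_s$. Write $h\succeq0$ if $\langle h,B_s\rangle\ge0$ for all $s$. By (4), this holds for $G_t$, for $\eta_t$ and for all elements of $\mathcal C$. By (5) and regression, every $M_t$ preserves this order.

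In particular $\eta_t$ is increasing in the order, so $t\eta_0\preceq G_t\preceq t\eta_t$. Pairing the first inequality with $G_s/s$ and letting $s\to0$ gives $\langle\eta_0,G_t\rangle\ge t\|\eta_0\|^2=t$. Therefore
$$
\langle G_t,G_s\rangle\ge ts .\tag{7}
$$

### B. Positive diversity

**Lemma 3.** $\gamma_*>0$.

*Proof.* We first find $r\ge1$ such that
$$
M_t(3G_r-B_0)\succeq0\qquad\text{for all }t\ge r.\tag{8}
$$
Note that $x_s1_{A_t}=B_s1_{A_{\max(s,t)}}$. By (5), it therefore suffices to show $\mathbb E_{\mathbb Q}B_0\le3\,\mathbb E_{\mathbb Q}G_r$ for every probability measure $\mathbb Q\propto B_s1_{A_t}\mathbb P$ with $t\ge\max(r,s)$.

Let $\mathbb Q'$ be $\mathbb P$ conditioned on $B>0$ on $[1,t]$, and let $h=G_1-B_0$. By (7), $h$ is nonnegatively correlated with $B_u$ for $u\ge1$, so $\mathbb E_{\mathbb Q'}h\ge0$. The three Gaussian facts give
$$
\mathbb E_{\mathbb Q'}\Big(\frac{d\mathbb Q}{d\mathbb Q'}\Big)^2=\frac{\mathbb E(B_s^2\mid A_t)}{\mathbb Q'(A_1)\,\mathbb E(B_s\mid A_t)^2}\le\frac{1+\pi/2}{\mathbb P(A_1)},\qquad \operatorname{Var}_{\mathbb Q'}h\le\|h\|^2 .
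$$
By Cauchy–Schwarz, $\mathbb E_{\mathbb Q}h\ge-C_1$ with $C_1$ independent of $r,s,t$. Regression and (7) also give $\mathbb E_{\mathbb Q}B_r\ge\sqrt{2/\pi}\,r$. Choose $r$ so that this is at least $2C_1$. Since $G_1\preceq G_r$,
$$
\mathbb E_{\mathbb Q}B_0\le\mathbb E_{\mathbb Q}G_r+\tfrac12\mathbb E_{\mathbb Q}(B_0+G_r),
$$
which proves (8).

Now put $c=1/(4r)$ and $w_t=\eta_t-cG_t-3cG_r$. Then $w_r\succeq0$, and
$$
\dot w_t=M_tw_t+cM_t(3G_r-B_0).
$$
Picard iteration and (8) give $w_t\succeq0$ for all $t\ge r$. Pairing with $B_t$ yields $\|\eta_t\|\ge c\|G_t\|\ge c\|B_t\|/\sqrt2$. Thus $\|M_t\|\ge c/\sqrt2$, and (6) bounds $\mathbb P(A_t)$ from below. ∎

### C. The leading eigenvector

Define $m\in\mathcal H$ by $\langle m,h\rangle=\mathbb E(h\mid A)$. Since $A$ is convex,
$$
\|Mh\|^2\le2\,\mathbb E(h^21_A)\le\gamma_*\big(\|h\|^2+\langle m,h\rangle^2\big).\tag{9}
$$
Thus $M$ is a rank-one perturbation of an operator of norm at most $\gamma_*^{1/2}$. Outside the disc of that radius, its spectrum consists of isolated eigenvalues of finite multiplicity.

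**Proposition 4.** *The vectors $B_t/\|B_t\|$ converge to a vector $b$ with $Mb=\sigma_*b$, where $\sigma_*>0$ satisfies (2). There are $\ell\in\mathcal H$ and $\rho\in(\gamma_*^{1/2},\sigma_*)$ such that, in operator norm,*
$$
e^{tM}=e^{\sigma_*t}\,b\,\langle\ell,\cdot\rangle+O(e^{\rho t}).\tag{10}
$$
*Moreover, $\mathbb E(B_0\mid A)>\sqrt{2/\pi}$.*

*Proof.* **Compactness:** The unit vectors of $\mathcal C$ form a compact set. Otherwise there would be $k_n=k+e_n\in\mathcal C$ with $e_n\to0$ weakly and $\|e_n\|\to\epsilon>0$. Then $e_n$ is asymptotically normal and independent of $(k,1_A)$. By Lemma 3, $\mathbb P(A\cap\{k_n<0\})>0$ for large $n$. This is impossible, since elements of $\mathcal C$ are nonnegative on $A$. We also record that $\langle m,k\rangle\ge\sqrt{2/\pi}\,\|k\|$ on $\mathcal C$, by regression.

**Strict positivity:** Let $h\succeq0$ and $k\in\mathcal C$ be nonzero. The function $a\mapsto\mathbb E(k1_A\mid h=a)$ is nondecreasing and not identically zero. It tends to zero as $a\to-\infty$, because $\langle h,B_s\rangle>0$ for some $s$. Hence $\mathbb E(hk1_A)>0$, and compactness gives $\mathbb E(hk1_A)\ge c_h\|k\|$.

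Apply this to $k=\int_0^sB_u\,du$, which equals $X_s$ on $A$. We have
$$
\|G_s\|\le\sqrt2\int_0^s\|B_u\|\,du\le\sqrt\pi\,\langle m,k\rangle\le C\|k\| .
$$
By (5) it follows that, for some $c_h'>0$,
$$
\langle Mh,G_s\rangle\ge c_h'\|G_s\|\qquad\text{for all }s.\tag{11}
$$

**Existence:** Let $\Omega$ be the compact set of limit points of $B_t/\|B_t\|$. By (6), the normalized flow $k\mapsto e^{sM}k/\|e^{sM}k\|$ maps $\Omega$ onto itself. The closed convex cone generated by $\Omega$ is therefore invariant under $e^{sM}$, and its section $\langle m,k\rangle=1$ is compact. Schauder's theorem gives an eigenvector of $e^{sM}$ in this cone for every $s>0$. Letting $s\to0$, we obtain a unit eigenvector $b$ of $M$ in the cone. By (11), its eigenvalue $\sigma_*$ is positive and
$$
\langle b,G_s\rangle\ge c\|G_s\|\qquad\text{for all }s.\tag{12}
$$
Every $k\in\Omega$ lies in $\mathcal H_0$, because $\|B_t\|\to\infty$. It also satisfies $k1_A\in\mathcal X$, because $B_t1_{A_t}\in\mathcal X$. The same then holds for $b$, so
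$$
\sigma_*^2=\|U(b1_A)\|^2=\gamma_*\,\mathbb E(b^2\mid A).\tag{13}
$$

**Separation from the bulk:** The function $p(a)=\mathbb P(A\mid b=a)$ is nondecreasing and vanishes for $a<0$. It is at most $1/2$, since $b$ is independent of $B_0$. With $\varphi$ the standard normal density,
$$
\gamma_*=2\int_0^\infty p(a)\varphi(a)\,da,\qquad\sigma_*^2=2\int_0^\infty a^2p(a)\varphi(a)\,da .
$$
Both inequalities in (2) follow once $p$ is shown to be nonconstant on $(0,\infty)$.

There is $s$ with $e:=G_s-\langle G_s,b\rangle b\ne0$. Otherwise $\mathcal X$ would be one-dimensional and $x_0$ would be a multiple of $b1_A$, which fails on $\{B_0>0,\ b<0\}$. By (12), $h=b-\epsilon e\succeq0$ for small $\epsilon>0$. A Cameron–Martin shift in the direction $h$ maps $A$ into itself and lowers $B_0+e$ by as much as we please. Since such shifts preserve null sets,
$$
\mathbb P(A\cap\{B_0+e<0\})>0 .
$$
On this event, vary $b$ while holding its orthogonal complement fixed. The path survives for some positive value of $b$. It does not survive for small positive values, because $B_s=B_0+e+\langle G_s,b\rangle b$. Hence $p(0+)<p(\infty)$.

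**Dominance:** Generalized eigenvectors for nonzero eigenvalues lie in the complexification of $\mathcal H_0$. By (12), every $h\in\mathcal H_0$ satisfies $-Cb\preceq h\preceq Cb$ for some $C$, and so
$$
|\langle M^nh,G_s\rangle|\le C\sigma_*^n\langle b,G_s\rangle .
$$
This excludes eigenvalues of modulus above $\sigma_*$, as well as a Jordan block at $\sigma_*$. If $h$ were a second real eigenvector for $\sigma_*$, take the largest $a$ with $h-ab\succeq0$. Applying (11) to $h-ab$ shows that $a$ could be increased. Thus $\sigma_*$ is simple, and the rest of the spectrum has real part bounded away from it. This is (10).

By (10), $\langle\ell,h\rangle\ge0$ for $h\succeq0$. If $h\neq0$, then $Mh\succeq\epsilon b$ for some $\epsilon>0$ by (11), so the inequality is strict. The normalized flow therefore converges to $b$ uniformly on $\Omega$. Since it maps $\Omega$ onto itself, $\Omega=\{b\}$.

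**Memory of the initial state:** With $s,e$ as above, choose $a$ so large that $k=b-ae$ has $\langle k,G_s\rangle<0$. Since $\langle k,b\rangle=1$, the function $\langle k,B_t\rangle$ is bounded below, so $k+CB_0\succeq0$ for some $C$. Shifting in this direction gives $\mathbb P(A\cap\{G_s<0\})>0$. As before, $\mathbb P(A\mid B_0=a)$ is then nondecreasing and nonconstant on $(0,\infty)$, which proves the last claim. ∎

## V. Radial dynamics: The stability problem

Proposition 2 covers bounded times only. We must still exclude late avalanches of extinctions, and unstable directions that the trajectory has not yet explored.

### A. Reduction to the effective process

By a diagonal argument, choose $T_d\to\infty$ as slowly as we wish, together with $n=n_d$, so that the conclusions of Lemma 1 hold at $T=T_d$ with probability tending to one. We require this for each fixed $\varepsilon$ and $j$, and for each member of a determining family of test functions on each bounded time interval. Write $D=D(T_d)$ and $\mathbf b=\mathbf B/\|\mathbf B\|$. By Propositions 2 and 4 we can also arrange that, in probability,
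$$
\frac{\operatorname{tr}D}{d}\to\gamma_*,\qquad\|(KD-\sigma_*)\mathbf b(T_d)\|\to0,\qquad\frac1d\sum_i\delta_{\mathbf b_i(T_d)}\to N(0,1).\tag{14}
$$
For the middle statement, write $\dot{\mathbf B}-\sigma_*\mathbf B=K(\mathbf x-\sigma_*\mathbf X)-\sigma_*\mathbf x(0)$. At a fixed time $T$, the norm of $\mathbf x-\sigma_*\mathbf X$ converges to $\|\eta_T-\sigma_*G_T\|$, which is $o(\|B_T\|)$.

Every subsequence has a further subsequence along which these countably many statements hold almost surely. We fix such an outcome and argue deterministically.

The Gram matrices of the $P\mathbf X(t)$ converge to those of the $G_t$. There are therefore linear maps $\iota=\iota_d:\mathcal H\to V$ with
$$
\|\iota\|\le1+o(1),\qquad\iota B_0=0,\qquad\|\iota G_t-\mathbf X(t)\|\to0\quad\text{for every }t.
$$
To construct them, take a linearly independent sequence $G_{t_i}$ with dense span in $\mathcal H_0$. Map a slowly growing number of its terms to the $P\mathbf X(t_i)$, and map their orthogonal complement to zero.

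**Lemma 5.** *Let $H=PDKP$. Then:*

*(i) $\|EKP\|\to0$ for coordinate projections $E$ of rank $o(d)$.*

*(ii) $\|H\mathbf v\|\le(\gamma_*^{1/2}+o(1))\|\mathbf v\|+|\langle\iota m,\mathbf v\rangle|$, uniformly in $\mathbf v\in V$.*

*(iii) $\|H^\top\iota h-\iota M^*h\|\to0$ for every $h\in\mathcal H$.*

*Proof.* Take any unit vectors $\mathbf v=\mathbf v_d\in V$, and a subsequence along which $\iota^*\mathbf v$ converges weakly to some $\zeta\in\mathcal H_0$. Then $\langle\mathbf X(t),\mathbf v\rangle\to\langle G_t,\zeta\rangle$. On every bounded time interval, $\nu_{\mathbf v}$ and hence $\mu_{\mathbf v}$ converge in $W_2$ to the law of $(|B_0|+G,\ \zeta+\zeta')$. Here $\zeta'$ is an independent centered normal variable of variance $1-\|\zeta\|^2$.

In particular, the squared coordinates of $K\mathbf v$ are uniformly integrable. This gives (i). It also allows us to replace $D$ by $D(T)$ and then let $T\to\infty$, which yields
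$$
\|DK\mathbf v\|^2\to2\,\mathbb E\big(1_A(\zeta+\zeta')^2\big)\le\gamma_*\big(1+\langle m,\zeta\rangle^2\big),
$$
$$
\langle\mathbf X(s),DK\mathbf v\rangle\to2\,\mathbb E(X_s1_A\zeta)=\langle M^*G_s,\zeta\rangle ,
$$
by (9) and (5). The first limit gives (ii). The second gives (iii) for $h=G_s$, and then for all $h$ by density, since $M^*B_0=0$. ∎

### B. Growth of areas

Put $\kappa=(\sigma_*-\rho)/4$.

**Lemma 6.** *There is $L>0$ with the following property. Let $D'(t)\le D$, for $0\le t\le L$, be piecewise constant coordinate projections that agree with $D$ outside a set $J$ of $o(d)$ species. For large $d$, the two largest singular values of the time-$L$ propagator of $\dot{\mathbf u}=KD'(t)\mathbf u$ satisfy*
$$
s_1s_2\le e^{(2\sigma_*-3\kappa)L}.
$$
*This is uniform over all choices with $|J|\le\epsilon_dd$, for any given sequence $\epsilon_d\to0$.*

*Proof.* Here $C$ depends only on the effective process, and $o(1)$ refers to $d\to\infty$ with $L$ fixed.

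Let $\tilde\Psi(t,s)$ be the propagator of $\tilde KD'(t)$. Its Dyson series consists of products $\tilde KD_1\cdots\tilde KD_j$, where $D_i=D-E_i$ and $E_i$ is supported on $J$. Expand such a product. Terms with two or more factors $E_i$ are $o(1)$ by Lemma 1(d). The other terms have total norm at most $Cj^3\gamma_*^{j/2}+o(1)$ by Lemma 1(c). Every product is also bounded by $3^j$, so we may sum the series to get
$$
\|\tilde\Psi(t,s)\|\le Ce^{\rho(t-s)}+o(1).\tag{15}
$$

Let $F=K-\tilde K=(K-\tilde K)P$, and expand $PD'(t)\tilde\Psi(t,s)F$ in the same way. Each term other than $PD'(t)KP$ begins with $PD'(t)\tilde K(D\tilde K)^j$ for some $j\ge0$, followed by some $E_i$, by $DKP$, or by $P$. Lemma 1(d) applies in each case. Together with Lemma 5(i), this gives
$$
PD'(t)\tilde\Psi(t,s)F=H+o(1).\tag{16}
$$

Take a solution with $\|\mathbf u(0)\|=1$ and set $\mathbf r(t)=\int_0^tPD'(s)\mathbf u(s)\,ds$. Duhamel's formula reads
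$$
\mathbf u(t)=\tilde\Psi(t,0)\mathbf u(0)+\int_0^t\tilde\Psi(t,s)F\dot{\mathbf r}(s)\,ds .\tag{17}
$$
Apply $PD'(t)$ and use (15) and (16). We obtain $\dot{\mathbf r}=H\mathbf r+\mathbf f$, where $\mathbf f$ is linear in $\mathbf u(0)$ and $\|\mathbf f(t)\|\le Ce^{\rho t}$ for large $d$. By Lemma 5(iii), $e^{tH^\top}\iota m=\iota e^{tM^*}m+o(1)$ uniformly on $[0,L]$. Hence (10) gives
$$
|\langle\iota m,\mathbf r(t)\rangle|\le Ce^{\sigma_*t}\Big|\int_0^te^{-\sigma_*s}\langle\iota\ell,\mathbf f(s)\rangle\,ds\Big|+C(1+t)e^{\rho t}.
$$
The right side is always at most $Ce^{\sigma_*t}$. If the integral vanishes at $t=L$, it equals minus the integral over $[t,L]$, and the right side is at most $C(1+t)e^{\rho t}$. This vanishing is one linear condition on $\mathbf u(0)$.

By Lemma 5(ii) and Gronwall's inequality, $\|\mathbf r\|$ and $\|\dot{\mathbf r}\|$ obey the same two bounds. Inserting them in (17) gives
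$$
s_1\le Ce^{\sigma_*L},\qquad s_2\le C(1+L)^2e^{\rho L}.
$$
Since $\sigma_*+\rho=2\sigma_*-4\kappa$, a sufficiently large $L$ has the stated property. ∎

### C. The final community

We can now prove the theorem.

**End of the extinction sequence:** Let $\delta=\delta_d\to0$ be a positive upper bound for the middle quantity in (14). Let $t^*$ be the first time at which $\int_{T_d}^t\|\dot{\mathbf b}\|$ reaches $\delta^{1/2}$. The curve $D(t)\mathbf b(t)$ is continuous and has speed at most $\|\dot{\mathbf b}\|$. On $[T_d,t^*]$ we therefore have
$$
\|(KD(t)-\sigma_*)\mathbf b(t)\|\le\delta+4\delta^{1/2},
$$
so $\|\mathbf B\|$ grows at rate $\sigma_*+o(1)$.

A species lost in this interval has $|\mathbf b_i(T_d)|\le\int_{T_d}^{t^*}|\dot{\mathbf b}_i|$. The set $J$ of lost species thus satisfies $d^{-1}\sum_{i\in J}\mathbf b_i(T_d)^2\le\delta$. The last limit in (14) has no atom at zero, which forces $|J|=o(d)$.

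Lemma 6 now applies on consecutive intervals of length $L$. By (3), it bounds the growth of the area $\|\mathbf B\wedge\dot{\mathbf B}\|$. Hence
$$
\|\dot{\mathbf b}(t)\|=\frac{\|\mathbf B\wedge\dot{\mathbf B}\|}{\|\mathbf B\|^2}\le C\delta\,e^{-2\kappa(t-T_d)}\qquad(T_d\le t\le t^*).\tag{18}
$$
The total length is at most $C\delta<\delta^{1/2}$, so $t^*=\infty$. Only $o(d)$ species die after $T_d$, and $\gamma_N\to\gamma_*$.

**The spectrum:** By (18), $\mathbf b(t)$ converges to an eigenvector $\mathbf b_\infty$ of $KD(\infty)$, with eigenvalue $\sigma=\sigma_*+o(1)$. Its restriction to $I_N$ is a nonnegative eigenvector of $K_N$, of norm at least $\sigma/3$. This eigenvector is positive, since by rotation invariance a real eigenvector of a principal submatrix almost surely has no zero entry.

The matrices $KD(\infty)$ and $K_N$ have the same nonzero eigenvalues, with multiplicity. Lemma 6 with $D'(t)=D(\infty)$ shows that any further eigenvalue $\lambda$ satisfies $\sigma+\operatorname{Re}\lambda\le2\sigma_*-3\kappa$. This proves part 2 and the limit $\sigma_1^N\to\sigma_*$.

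The spectral distribution of a normalized real Gaussian $k\times k$ matrix lies outside a given neighborhood of the circular law with probability at most $e^{-ck^2}$ for large $k$ [16]. A union bound over all principal submatrices of size at least $\gamma_*d/2$ completes part 1.

**Relaxation:** Since $\mathbf y$ is the normalization of $D(t)\mathbf b(t)$, equation (18) gives
$$
\sup_{t\ge0}e^{\kappa t}\|\mathbf y(t)-\mathbf p_N\|\le2e^{\kappa T_d}
$$
with probability tending to one. The sequence $T_d$ may diverge arbitrarily slowly, so part 3 follows.

**Many final communities:** For large $T$, the set $I_N$ differs from the set alive at time $T$ by a small fraction of the pool. By Propositions 2 and 4, the average of $x_i(0)$ over $I_N$ therefore converges in probability to $\mathbb E(B_0\mid A)=\sqrt{2/\pi}+2c$, with $c>0$.

For a fixed set of at least $\gamma_*d/2$ species, this average exceeds $\sqrt{2/\pi}+c$ with probability at most $e^{-c^2\gamma_*d/4}$. Condition on $K$ and take a union bound over $\mathcal F$. After decreasing $\kappa$ below $c^2\gamma_*/4$, this proves part 4. ∎

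## VI. Discussion and outlook

Equation (13) explains the outlier. Across the whole pool, the normalized input $b$ that a species receives from the final community is standard normal. If exactly the species with $b>0$ were present, we would have $\mathbb E(b^2\mid A)=1$, and the growth rate would lie at the edge of the bulk. Without revival a species must also survive the transient, which is more likely when $b$ is large. This bias lifts the eigenvalue out of the bulk, and the resulting gap ends the collapse.

By (14) and (18), half of all species receive a positive input in the final state. A fraction $1/2-\gamma_*$ of the pool is therefore extinct but able to invade.

The model with revival behaves differently. There, a set $I$ meets the feasibility conditions of [7] if its matrix has a real leading eigenvalue with a positive eigenvector that no absent species can invade. Sign symmetry, used as in [2], shows that this has probability $2^{1-d}\pi_{|I|}$. Here $\pi_k$ is the probability that the rightmost eigenvalue of a real Gaussian $k\times k$ matrix is real. Since $\pi_k\to0$ [17], the expected number of such sets tends to zero. For independent interactions and large $d$, a stable equilibrium of this kind is thus unlikely to exist when revival is allowed. Removing revival produces the Perron–Frobenius behavior familiar from the Jain–Krishna model [18], although the interactions have both signs.

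We have no closed form for $\gamma_*$ or $\sigma_*$, and we have not shown that the leading eigenvalue is the only outlier. Correlated interactions add a memory term to (4) and are not covered by our proof. The gap cannot persist in the skew-symmetric case, where all eigenvalues are imaginary. It would be interesting to know whether it closes only there.

## Appendix A: Summation over extinction schedules

We prove Lemma 1. Put $\tau=T/n$. Unless stated otherwise, constants depend only on $T$.

**Prescribed schedules:** A schedule is a vector $z\in\{1,\dots,n+1\}^d$. The true schedule $Z$ has $Z_i=l$ if species $i$ dies in $((l-1)\tau,l\tau]$ with $l\le n$, and $Z_i=n+1$ if it is alive at time $T$. Let $D^z(t)$ project onto $\{i:t<z_i\tau\}$, and let $\mathbf B^z$ solve $\dot{\mathbf B}^z=KD^z\mathbf B^z$ from $\mathbf x(0)$.

The $i$th coordinate of $(D^Z-D)\mathbf B$ is supported on an interval of length at most $\tau$, where it is bounded by $\tau\sup_t|\dot{\mathbf B}_i|$. By (3), the vector of these suprema has norm at most $\|\dot{\mathbf B}(0)\|+\int_0^T\|\ddot{\mathbf B}\|\le C$. Thus $\int_0^T\|(D^Z-D)\mathbf B\|^2\le C\tau^3$, and Gronwall's inequality gives
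$$
\int_0^T\|\mathbf x-D^Z\mathbf B^Z\|\,dt\le C\tau^{3/2}.
$$

Truncating the Picard series shows that $D^z\mathbf B^z$ stays within $\tau^2$ of the span of the vectors $D_1KD_2\cdots KD_p\mathbf x(0)$ with $p\le p_0(T,n)$. Here each $D_i$ is one of the $n$ values of $D^z$ on $[0,T)$. List these vectors in order of $p$ and apply Gram–Schmidt. Whenever a vector is dependent on its predecessors, use instead the first coordinate vector outside the current span. This produces an orthonormal basis $\mathbf u_1,\dots,\mathbf u_q$ of a space $V^z$, with $q$ independent of $z$ and $d$.

Each $\mathbf u_l$ is a function of $\mathbf x(0),K\mathbf u_1,\dots,K\mathbf u_{l-1}$. For fixed $z$, successive Gaussian conditioning [11] therefore gives two facts:

- The rows $g_i\in\mathbb R^q$ of $(K\mathbf u_1,\dots,K\mathbf u_q)$ are independent standard normal vectors, independent of $\mathbf x(0)$.
- If $K'$ is an independent copy of $K$, then $\tilde K^z=K(1-P^z)+K'P^z$ has the law of $K$ and is independent of $(\mathbf x(0),g)$.

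We take $V=V^Z$ and $\tilde K=\tilde K^Z$. Then
$$
\int_0^T\|\mathbf x-P\mathbf x\|\,dt\le C\tau^{3/2},\tag{A1}
$$
which proves (a).

The coordinates of $P\mathbf X(t)$ form a $C$-Lipschitz curve in $\mathbb R^q$ starting at zero. Fix a finite $\tau^2q^{-1/2}$-net $\mathcal A$ of such curves in the supremum norm. For $a\in\mathcal A$ set $W_i^{z,a}(t)=x_i(0)+a(t)\cdot g_i$. By (A1) and the bound $d^{-1}\sum_i|g_i|^2\le9q$, the nearest net point $\hat a$ satisfies
$$
d^{-1}\sum_i\sup_t|\mathbf B_i-W_i^{Z,\hat a}|^2\le C\tau^3 .\tag{A2}
$$

**The sum over schedules:** There are too many schedules for a union bound. We use instead that a typical path is nearly consistent with only one time slot. Let $\mathcal Z_l$ be the set of paths that start positive and have schedule entry $l$, and define
$$
w(f,l)=\exp\big(-\tau^{-5/2}\operatorname{dist}(f,\mathcal Z_l)^2\big),\qquad\bar w(f)=\sum_lw(f,l).
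$$
By (A2), $\prod_iw(W_i^{Z,\hat a},Z_i)\ge e^{-C\tau^{1/2}d}$. For any events $\mathcal E_{z,a}$, it follows that
$$
\mathbb P(\mathcal E_{Z,\hat a})\le o(1)+e^{C\tau^{1/2}d}\sum_{a\in\mathcal A}\sum_z\mathbb E\Big(1_{\mathcal E_{z,a}}\prod_iw(W_i^{z,a},z_i)\Big).\tag{A3}
$$

Let $f(0)>0$, and let $m_l$ be the minimum of $f$ on $[0,l\tau]$. If $f\notin\mathcal Z_l$, then either $m_{l-1}\le0$ or $m_l>0$. Its distance from $\mathcal Z_l$ is at least the modulus of that minimum. Thus
$$
0\le\bar w(f)-1\le\sum_{l=1}^n\exp(-\tau^{-5/2}m_l^2).
$$
For $f=W_i=W_i^{z,a}$, each $m_l$ equals $x_i(0)$ plus a function of $g_i$. Integrating over $x_i(0)$ first therefore produces a factor $C\tau^{5/4}$ in each of the $n$ terms. Moreover, $\sup_t|a(t)\cdot g_i|\le\int_0^T|\dot a\cdot g_i|$ is sub-Gaussian, uniformly in $q$. For a small $c$ and all $\vartheta\in\mathbb R^q$ with $|\vartheta|\le1$, we obtain
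$$
\mathbb E\big((\bar w(W_i)-1)\,e^{c|(W_i,\,\vartheta\cdot g_i)|^2}\big)\le C\tau^{1/4}.\tag{A4}
$$

**Proof of (b):** Let $\phi_i$ be $\phi(W_i,\vartheta\cdot g_i)$ minus its mean, and take $\mathcal E_{z,a}=\{\pm\sum_i\phi_i>\varepsilon d/2\}$. The law of $(\mathbf x(0),g)$ does not depend on $z$. The sum over $z$ in (A3) therefore equals $\mathbb E(1_{\mathcal E}\prod_i\bar w(W_i))$. By (A4), for small $s>0$ this is at most
$$
e^{-s\varepsilon d/2}\big(\mathbb E\,\bar w(W_1)e^{\pm s\phi_1}\big)^d\le\exp\big(d(-s\varepsilon/2+Cs^2+C\tau^{1/4})\big).
$$
Choose $s$ small and then $\tau$ small, so that (A3) tends to zero. A finite net extends the bound to all $\vartheta$, that is, to the unit ball of $V$. Replacing $W_i^{Z,\hat a}$ by $\mathbf B_i$, and the mean by $\nu_{\mathbf v}(\phi)$, costs $O(\tau^{3/2})$ by (A1) and (A2).

**Proof of (c) and (d):** Fix $z$ and condition on $(\mathbf x(0),g)$. This fixes $D=D^z(T)$, $V^z$ and $KV^z$, while $\tilde K=\tilde K^z$ remains Gaussian. By (A3) and (A4), it suffices to bound the conditional failure probability by $e^{-cd}$ for large $d$, with $c$ depending only on $\varepsilon$ and $j$.

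The bound $\|\tilde K\|\le3$ fails with exponentially small probability. On that set, the functions
$$
\|(D\tilde KD)^j\|\qquad\text{and}\qquad\langle\mathbf u',\tilde K(D\tilde K)^j\mathbf u\rangle ,
$$
for fixed unit vectors $\mathbf u,\mathbf u'$, are Lipschitz in $\tilde K$ with constants depending only on $j$. They therefore concentrate exponentially about their medians.

By the theorem of Bai and Yin [19], the $j$th power of a $k\times k$ matrix with independent $N(0,k^{-1})$ entries has norm at most $j+1+o(1)$ with high probability. This gives (c).

The second function has median $o(1)$. Indeed, the Gram–Schmidt argument above writes $\tilde K(D\tilde K)^j\mathbf u$ as a combination, with bounded coefficients, of $j+1$ standard normal vectors. Each of these has inner product of order $d^{-1/2}$ with $\mathbf u'$. Finally, take a union bound over $J$ and over a $1/4$-net of the unit sphere in the range of $\Pi$. This costs $\exp O(d\,\theta\log\theta^{-1}+q)$, and proves (d) for small $\theta=\theta(\varepsilon,j)$. ∎

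## Appendix B: Uniqueness of the effective process

Consider two solutions of (4) on $[0,T]$, with covariances $\Sigma,\Sigma'$ and kernels $\Gamma(t,s)=2\mathbb E(x_tx_s)$ and $\Gamma'$. Both kernels are continuous and strictly positive, since $\mathbb P(A_T)>0$. Suppose they agree on $[0,t_0]^2$, as they do for $t_0=0$. Let $\Delta$ be the supremum of $|\Gamma-\Gamma'|$ on $[0,t_0+\delta]^2$, where $\delta\le1$. Constants below do not depend on $t_0$ or $\delta$.

Fix $s\le t$ with $t\in(t_0,t_0+\delta]$. Integrating out $B_0$ gives $\Gamma(t,s)=\mathbb E\,\Phi(Y,G_t,G_s)$, where
$$
Y=\max_{u\le t}(-G_u),\qquad\Phi(y,p,q)=2\int_y^\infty(a+p)(a+q)\varphi(a)\,da .
$$
Replace the maximum by one over a finite grid $u_0<u_1<\cdots$ containing $0,s,t$. On this grid, let $G$ have covariance $\Sigma_\lambda=\lambda\Sigma+(1-\lambda)\Sigma'+\epsilon I$. By Gaussian interpolation, $\frac d{d\lambda}\mathbb E\Phi$ is half the expected Hessian of $\Phi(Y,G_t,G_s)$, contracted with $\Sigma-\Sigma'$.

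The second derivatives of $\Phi$ are $O(1+p^2+q^2)$, the gradient $\nabla Y$ is minus a coordinate vector, and $|\Sigma-\Sigma'|\le2T\delta\Delta$. These terms contribute at most $C\delta\Delta$.

The remaining term is $\Phi_y\nabla^2Y$. The Hessian of a maximum has the form
$$
\nabla^2Y=\sum_{u<v}\omega_{uv}\,(e_u-e_v)(e_u-e_v)^\top,
$$
where $\omega_{uv}$ is a nonnegative measure on $\{Y=-G_u=-G_v\}$. Contracting the $(u,v)$ matrix with $\Sigma-\Sigma'$ gives $\iint_{[u,v]^2}(\Gamma-\Gamma')$. This vanishes if $v\le t_0$. Otherwise its modulus is at most $\Delta(v-u)^2\le C\Delta\operatorname{Var}(G_u-G_v)$.

On the support of $\omega_{uv}$ with $v>t_0$, we have
$$
|\Phi_y|\le C|G_t-G_v|(1+|G_s|)\le C\delta^{1/2}R,\qquad R=1+G_s^2+\sum_i\frac{(G_{u_{i+1}}-G_{u_i})^2}{u_{i+1}-u_i}.
$$
The remaining term is therefore at most $C\delta^{1/2}\Delta$ times
$$
\mathbb E\big(R\operatorname{tr}(\Sigma_\lambda\nabla^2Y)\big)=\mathbb E\big(RY-\nabla R\cdot\Sigma_\lambda\nabla Y\big),
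$$
where we integrated by parts and used $G\cdot\nabla Y=Y$. As $\epsilon\to0$, the right side is bounded independently of the grid. Indeed, $R$ and $Y$ have bounded second moments, and $|\nabla R\cdot\Sigma_\lambda\nabla Y|\le CR^{1/2}$ because $\Sigma$ and $\Sigma'$ are Lipschitz.

Refining the grid gives $\Delta\le C\delta^{1/2}\Delta$. Thus $\Delta=0$ for a fixed small $\delta$, and finitely many steps cover $[0,T]$. ∎
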